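# Optimal Gap Closing When Tests Can Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel, Alon, Apaydin, Fortnow and Kasif modeled gap closing by multiplex PCR as the problem of learning a hidden matching, and asked whether it can be made robust to laboratory errors. We answer this question for perfect matchings on $n$ primers, with adversarial errors and tubes of unrestricted size. For every number of errors, adaptive PCR tests are as powerful as arbitrary yes/no questions, up to a factor $1+o(1)$ in their number. In particular, any fixed fraction $\rho<1/3$ of wrong outcomes can be tolerated with $(0.5+o(1))\,n\log n/C(\rho)$ tests, where $C$ is the Berlekamp–Zigangirov capacity of error correction with feedback. Both the constant and the threshold $1/3$ are optimal. The proof rests on a 1/3–2/3 theorem for distributions on perfect matchings.

The optimal procedure is serial and uses exponential computation. We also show that $\Theta(\log n)$ parallel rounds are necessary and sufficient to tolerate a small constant fraction of errors. A randomized polynomial-time procedure does so with $O(n\log n)$ tests.

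## 1. Introduction

Shotgun sequencing leaves a genome in pieces, called contigs, whose order and orientation are unknown. To close the gaps, one designs a primer for each end of each contig and looks for the pairs of primers that face each other across a gap. In multiplex PCR [18], many primers go into one tube, and a reaction shows that the tube holds at least one such pair.

Beigel et al. [6] turned this into a search problem. For $n$ primers they gave a lower bound of $0.5n\log n-O(n)$ tests, a serial algorithm that meets it to first order, and a randomized algorithm with about $0.72n\log n$ tests in a constant number of rounds. Alon et al. [4] showed that one randomized round of $O(n\log n)$ tests is enough. Later work treated general graphs [5, 2].

These results assume that every tube is read correctly. Two of the four open questions in [6] concern what happens otherwise. The remedy suggested there is retesting, but against $E$ worst-case errors, confirming each outcome multiplies the work by about $E$. Error-tolerant designs are known for hidden hypergraphs [9, 1]. They are nonadaptive, and we will see that a nonadaptive design for matchings can survive only an $O(1/n)$ fraction of errors. The analogy with sorting, which gave the lower bound in [6], is also discouraging: sorting with $E$ wrong comparisons takes $\Omega(nE)$ comparisons [13].

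The most one could hope for is given by the Rényi–Ulam game, in which the searcher may ask *any* yes/no question about the hidden object (see [16]). Berlekamp [7] and Zigangirov [19] determined the asymptotic value of that game. It can be won when the fraction of lies is below $1/3$; see also [17]. Their strategies need questions that a tube cannot ask. For example, once $n\ge 6$, no tube asks whether the matching equals a given one.

In this paper we show that, for perfect matchings, tubes nevertheless attain the value of the unrestricted game at every error rate. As an illustration, if an adversary corrupts 5% of the outcomes, the optimal number of tests is asymptotically about $0.70\,n\log n$. We know of no earlier procedure for this problem that tolerates any constant fraction of adversarial errors.

Tubes do differ from arbitrary questions in the time they need. With arbitrary questions, a constant number of rounds suffices for any fixed error fraction below $1/3$ [11]. With tubes, the largest fraction that can be tolerated in a fixed number $r$ of rounds is $\Theta(n^{-1/r})$.

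We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## 2. Learning a Matching with Errors

We are given $n$ vertices, where $n\ge4$ is even, and a hidden perfect matching on them. There are $N=(n-1)(n-3)\cdots 1$ possibilities, and we put
$$L=\log N=0.5n\log n-O(n).$$
A *test* is a set of vertices. It *reacts* under a matching $M$ if it contains a pair of $M$. An adversary, who sees the tests, reports their outcomes and may report up to $E$ of them incorrectly. Let $T(n,E)$ be the least worst-case number of tests with which a deterministic adaptive algorithm always finds the matching.

A perfect matching corresponds to a circular genome in which every gap can be amplified. Some assumption of this kind is necessary. Suppose that pairs may be missing, and that the adversary answers truthfully for a perfect matching $M$. Excluding $M\setminus\{e\}$ takes $E+1$ tests in which $e$ is the only pair of $M$, so $(E+1)n/2$ tests are needed. From now on, *matching* means perfect matching.

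Let $\varphi=(1+\sqrt5)/2$ and $\alpha_0=\varphi^{-3}=\sqrt5-2$, and define
$$B(L,E)=\inf_{0<\alpha\le\alpha_0}\ \frac{L+E\log(1/\alpha)}{\log\bigl(2/(1+\alpha)\bigr)}.$$
At $\alpha=\alpha_0$ the fraction equals $3E+L/\log\varphi$.

**Theorem 1.** *As $n\to\infty$, uniformly in $E\ge0$,*
$$T(n,E)=(1+o(1))\,B(L,E).$$
*The lower bound holds even for arbitrary yes/no questions.*

The lower bound is Berlekamp's; the upper bound is our main result. To express it in terms of error rates, put $E=\lfloor\rho T\rfloor$ and optimize over $\alpha$. For fixed $\rho<1/3$, the least number of tests that tolerates a fraction $\rho$ of errors is $(0.5+o(1))\,n\log n/C(\rho)$, where
$$C(\rho)=\begin{cases}1-H(\rho), & 0\le\rho\le\rho_0,\\ (1-3\rho)\log\varphi, & \rho_0\le\rho<1/3.\end{cases}$$
Here $H$ is the binary entropy and $\rho_0=\alpha_0/(1+\alpha_0)\approx0.191$.

The combinatorial core is a strengthening of the following statement. It is the analogue for matchings of the 1/3–2/3 problem for linear extensions of partial orders [12].

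**Theorem 2.** *If a probability distribution on matchings gives no matching probability more than $1/3$, then some test reacts with probability between $1/3$ and $2/3$, inclusive.*

The uniform distribution on three matchings shows that the interval cannot be shortened.

In an *$r$-round* algorithm, the tests of each round are chosen before any of their outcomes is seen.

**Theorem 3.** *Let $n\ge8$, and allow $E$ errors.*

*(a) Every $r$-round algorithm, even a randomized one with success probability $2/3$, needs at least $(E+1)\lfloor n/4\rfloor^{1/r}/10$ tests in the worst case.*

*(b) For $1\le r\le\log n$, there is an $r$-round algorithm with $O\bigl(n^{1/r}(n\log n+rE)\bigr)$ tests.*

*(c) There is an algorithm with $O(\log n)$ rounds and $O(n\log n+E)$ tests.*

*The algorithms in (b) and (c) exist in deterministic form. They also have randomized forms that run in time polynomial in $n$ and $E$ and succeed with probability at least $1-1/n$.*

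Thus, for fixed $r$ and $E\ge n\log n$, the optimal number of tests is $\Theta(En^{1/r})$.

## 3. Serial Matching-Finding Algorithm

The algorithm gives each matching a weight that decreases with the number of outcomes contradicting it. This is the standard approach to searching with lies [7, 14, 16]. With arbitrary questions one would then split the weight as evenly as possible.

Tubes allow fewer splits. We therefore divide the matchings into a *head*, of relatively large weights, and a *tail*, of extremely small weights. We will need a test for which each outcome contradicts a total weight of about a third of the head's weight plus half of the tail's.

For a nonnegative weight function $f$ on matchings, write $f[M]$ for the weight of $M$. Write $f(S)$ for the total weight of the matchings under which $S$ reacts. We abbreviate $\{x,y\}$ to $xy$, and similarly for triples.

Distinct pairs through one vertex never lie in the same matching. Hence their values sum to at most the total weight, and the value of a triple is the sum of the values of its three pairs.

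A *transversal* of a matching contains one vertex from each of its pairs. In a random transversal these choices are uniform and independent.

### 3.1. Finding a Splitting Test

**Lemma 1 (Split).** *Let $\kappa\ge0$. Let $h$ and $\ell$ be weight functions with totals $3+3\kappa$ and $2\kappa$, and let $f=h+\ell$. If $h[M]\le1+3\kappa$ for every $M$, then some test $S$ satisfies*
$$h(S)\ge1\qquad\text{and}\qquad f(S)\le2+3\kappa.$$

Theorem 2 is the case $\kappa=0$.

**Proof:** Suppose there is no such test. Then every set $S$ is of exactly one of two kinds:

- *small:* $h(S)<1$, and hence $f(S)<1+2\kappa$;
- *big:* $f(S)>2+3\kappa$, and hence $h(S)>2+\kappa$.

The total of $f$ is $3+5\kappa$, so big pairs are pairwise disjoint. Call a vertex *covered* if it lies in a big pair. The small pairs through a covered vertex have total $f$-value less than $1+2\kappa$.

Call a big triple a *triangle* if its three pairs are small. If $S$ is big and $|S|\ge4$, then deleting a random vertex leaves expected $h$-value at least $h(S)/2>1$. So $S$ has a big proper subset. It follows that every big set contains a big pair or a triangle.

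We record four facts.

**(F1)** *In a triangle, any two pairs have total $h$-value more than $1+\kappa$, and each pair has $h$-value more than $\kappa$.* This is immediate from the definitions.

**(F2)** *If $uvp$ and $uvq$ are distinct triangles, then $upq$ or $vpq$ is big.* By (F1), $h(up)+h(vp)+h(uq)+h(vq)>2$, so one of these two triples has $h$-value more than 1.

**(F3)** *A triangle has at most one covered vertex.* If $u$ and $v$ were covered in the triangle $uvp$, summing over the pairs at $u$ and at $v$ would give $f(uvp)+f(uv)<2+4\kappa$. But $f(uvp)>2+3\kappa$ and $f(uv)>\kappa$.

**(F4)** *If $uv$ lies in two triangles $uvp$ and $uvq$, then neither $u$ nor $v$ is covered.* If $u$ were covered, then
$$4+6\kappa<\bigl[f(uv)+f(up)+f(uq)\bigr]+\bigl[f(vu)+f(vp)+f(vq)\bigr]<(1+2\kappa)+(3+2\kappa),$$
which is impossible. The bound on the second bracket holds because its three pairs are small and their $\ell$-values sum to at most $2\kappa$.

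Now choose a small pair $xy$ for which $w=h(xy)$ is as large as possible. Call $z\notin\{x,y\}$ a *page* if $xyz$ is big.

**Step 1: There are at most two pages.** Suppose there are at least three.

If $x$ and $y$ are both covered, some page forms a big pair with neither of them, which contradicts (F3). If exactly one is covered, two pages form a big pair with neither, which contradicts (F4). So $x$ and $y$ are uncovered, and three pages $p,q,r$ give triangles $xyp$, $xyq$ and $xyr$.

Suppose that $pq$ is big. Then $p$ is covered and $pr$ is small. By (F2), $xpr$ or $ypr$ is a triangle. It shares a pair through $p$ with $xyp$, contrary to (F4). By symmetry, all ten pairs on $\{x,y,p,q,r\}$ are small, and every big triple on this set is a triangle.

Put $X_f=f(xp)+f(xq)+f(xr)$ and $Y_f=f(yp)+f(yq)+f(yr)$. Define $X_h,Y_h,Y_\ell$ in the same way.

*Case 1: $pqr$ is small.* By (F2), each of $pq,pr,qr$ forms a triangle with $x$ or with $y$. By symmetry we may assume that $xpq$ and $xpr$ are triangles. Applying (F2) to these two shows that $xqr$ is a triangle too. Adding the three gives $2X_f+f(pqr)>6+9\kappa$, so
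$$X_f>(5+7\kappa)/2.$$
By the choice of $w$ we have $X_f\le3w+2\kappa<3+2\kappa$, which forces $\kappa<1/3$. Also $X_f\le3+5\kappa-w$, so
$$10+14\kappa<4X_f\le(3w+2\kappa)+3(3+5\kappa-w)=9+17\kappa.$$
This forces $\kappa>1/3$, a contradiction.

*Case 2: $pqr$ is a triangle.* Adding $xyp$, $xyq$ and $xyr$ gives
$$\bigl[f(xy)+X_f\bigr]+2w+\bigl[2\ell(xy)+Y_\ell\bigr]+Y_h>6+9\kappa.$$
The two brackets are at most $3+5\kappa$ and $4\kappa$, and $w<1$. Hence $Y_h>1$. Symmetrically, $X_h>1$.

Consider the six triples consisting of one of $x,y$ and two of $p,q,r$. At most one of them is small. Up to symmetry, there are three possibilities to exclude:

- If $xpq$ and $ypq$ are small, then (F2) fails.
- If $ypq$ and $ypr$ are small, then $Y_h+h(pq)+h(pr)<2$. This contradicts $Y_h>1$ and (F1).
- If $xpq$ and $ypr$ are small, then $h(px)+h(py)+h(pq)+h(pr)<2$. This contradicts (F1) for $xyp$ and $pqr$.

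We can therefore rename the five vertices $a,b,c,d,e$ so that every triple, except possibly $cde$, is big. Let $Z$ be the total $f$-value of the six pairs joining $\{a,b\}$ to $\{c,d,e\}$. These pairs are small and each contains $a$ or $b$, so $Z<6+4\kappa$.

Average the three triples that contain $ab$, and take half the sum of the six triples that contain exactly one of $a,b$. This gives
$$f(ab)+Z/3>2+3\kappa,\qquad Z+f(cde)>6+9\kappa.$$
A matching has at most two pairs on five vertices, so $f(ab)+Z+f(cde)\le6+10\kappa$. Adding the two displayed inequalities now gives $Z>6+6\kappa$, a contradiction.

**Step 2: A set $S$ that contains $x$ and $y$, but no page and no big pair, is small.** We must show that $S$ contains no triangle.

A triangle containing $x$ and $y$ would supply a page. A triangle $xcd$ with $c,d\ne y$ would give
$$h(xyd)\ge w+h(xd)\ge h(xc)+h(xd)>1,$$
so $d$ would be a page. The same holds with $x$ and $y$ exchanged. Thus no triangle in $S$ meets $xy$.

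Suppose $\Delta\subseteq S$ is a triangle disjoint from $xy$. One of its pairs has $h$-value more than $2/3$, so $w>2/3$. For each pair $e\subset\Delta$, the set $xy\cup e$ contains no big pair and no triangle, and so it is small. The matchings that contain $e$ but not $xy$ therefore have $h$-weight less than $1-w$. Hence $h(\Delta)<w+3(1-w)<2$, a contradiction.

**Step 3: Some such set is not small.** Choose distinct vertices $p,q\notin\{x,y\}$ that include all the pages. On the other $n-4$ vertices, choose a perfect matching $M_0$ that contains every big pair lying among them. Let $S$ consist of $x$, $y$ and a random transversal of $M_0$. A big pair through $x$ or $y$ ends in a page, so $S$ contains no big pair. By Step 2, $S$ is always small.

Put $M_1=M_0\cup\{xp,yq\}$ and $M_2=M_0\cup\{xq,yp\}$. Under a matching that contains $xy$, the set $S$ always reacts.

Any other matching $M\notin\{M_1,M_2\}$ has a pair $uv\notin M_0$ with $v\notin\{x,y,p,q\}$. With probability $1/2$, the vertices $u$ and $v$ are both inside $S$ or both outside it. In either case $S$ reacts under $M$, because a nonreacting set of size $n/2$ must be a transversal of $M$. Therefore
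$$\mathbf E\,h(S)\ge w+\tfrac12\bigl(3+3\kappa-w-h[M_1]-h[M_2]\bigr).$$
At least one of $xp,xq$ is small. So one of $h[M_1],h[M_2]$ is at most $w$, and the other is at most $1+3\kappa$. This gives $\mathbf E\,h(S)\ge1$, the final contradiction. ∎

### 3.2. Balancing the Tail

Lemma 1 does not ensure that any tail weight reacts. We now make almost all of it react by adding a sparse random set. If this overshoots, we delete vertices one at a time. Balancing along a chain of nearby queries is also used in generalized binary search [15]. Here the difficulty is to find a chain that has no large jump.

**Lemma 2 (Balance).** *For every $0<\varepsilon\le1/2$ there is a constant $A$ with the following property. Let $f$ be a weight function with total $W>0$. Divide the matchings into a head of weight $P$ and a tail of weight $U$. Suppose that no matching has weight more than $P/3+U/2$, and no tail matching has weight more than $e^{-An}W$. Then some test $S$ satisfies*
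$$\min\{f(S),\,W-f(S)\}\ge P/3+U/2-3\varepsilon W.$$

**Proof:** Let $h$ and $\ell$ be the restrictions of $f$ to the head and the tail. Put $s=P/3-U/2$ and $b=2P/3+U/2$. There is a set $S_0$ with
$$h(S_0)\ge s\qquad\text{and}\qquad f(S_0)\le b.$$
Indeed, if $s\le0$ we take $S_0=\emptyset$. Otherwise we apply Lemma 1 to $h/s$ and $\ell/s$, with $\kappa=U/(2s)$.

Let $k=\lceil2/\varepsilon\rceil$, $\gamma=\varepsilon/k^2$ and $\delta=\varepsilon\gamma/2$. Choose an integer $K$ with $(1-\delta^2)^K\le\varepsilon$. Call a pair $e$ *frequent* if $f(e)>\gamma W$, and call its two ends *neighbors*. Each vertex has at most $1/\gamma$ neighbors.

Let $R$ contain each vertex independently with probability $\delta$. Let $S_1$ consist of the vertices of $S_0\cup R$ that have no neighbor in $R$. Every frequent pair inside $S_1$ avoids $R$, and so lies inside $S_0$.

If $S_0$ reacts under $M$, then $S_1$ does so with probability at least $1-2\delta/\gamma=1-\varepsilon$.

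Next suppose that $M$ has at least $K$ infrequent pairs, and list them in a fixed order. With probability at least $1-\varepsilon$, one of them lies in $R$. Condition on $uv$ being the first that does. Every vertex other than $u$ and $v$ then lies in $R$ with probability at most $\delta$. Since $u$ and $v$ are not neighbors, both belong to $S_1$ with conditional probability at least $1-\varepsilon$. So $S_1$ reacts under $M$ with probability at least $1-2\varepsilon$.

At most $n^{2K}\gamma^{-n/2}$ matchings have fewer than $K$ infrequent pairs. To see this, choose the infrequent pairs first, and then repeatedly match the least unmatched vertex to a neighbor. For a large enough $A=A(\varepsilon)$, the tail matchings of this kind have total weight at most $\varepsilon W$. Hence
$$\mathbf E f(S_1)\ge h(S_0)+U-3\varepsilon W\ge P/3+U/2-3\varepsilon W.$$
Fix a set $S_1$ that attains this bound. If $f(S_1)\le b+\varepsilon W$, we are done.

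Otherwise, note that every subset of $S_1$ with at most $k$ vertices has value at most
$$f(S_0)+k^2\gamma W\le b+\varepsilon W.$$
Start from $S=S_1$. As long as $f(S)>b+\varepsilon W$, we have $|S|>k$. For each matching, at most two single-vertex deletions can stop $S$ from reacting. So some deletion lowers $f(S)$ by at most $2W/k\le\varepsilon W$. Repeating this, we reach a set with $b<f(S)\le b+\varepsilon W$, and this set satisfies the lemma. ∎

### 3.3. Assembling the Algorithm

Fix $0<\alpha\le\alpha_0$, and put
$$\lambda=\ln(1/\alpha),\qquad \nu=\frac1\lambda\ln\frac{2}{1+\alpha}.$$
Then $\lambda>1$. Also $\nu\le1/3$, because $(1+\alpha)^3-8\alpha=(\alpha-1)(\alpha^2+4\alpha-1)\ge0$.

Fix $0<\eta<\nu/4$, and let $A$ be given by Lemma 2 for $\varepsilon=\eta^2/3$. Choose $z_0=O_\eta(n)$ with
$$e^{-\eta z_0}\le\min\{\eta e^{-An}/4,\ \eta^2/n^2\}.$$
Our weights decay at two different rates:
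$$G(z)=\min\bigl\{e^{-\eta z},\ e^{-\eta z_0-\lambda(z-z_0)}\bigr\}.$$

Let $c(M)$ be the number of outcomes so far that contradict $M$. Each matching also carries a *debt* $d(M)\ge0$, initially zero. Debts let the algorithm stay with a leading candidate for many tests and undo that commitment later, much as the rubber method does in feedback coding [3].

The *score* of $M$ is $s(M)=c(M)+d(M)$. The *level* is the unique real number $\theta$ for which
$$\sum_M\mu[M]=1,\qquad\text{where }\ \mu[M]=G(s(M)-\theta).$$
Since $G(0)=1$, every score is at least $\theta$. Initially $\theta\ge-z_0-(\ln N)/\lambda$.

If $s(M)-\theta\le z_0$, we put $M$ in the head and set $\beta_M=\eta$. Otherwise we put it in the tail and set $\beta_M=\lambda$. Because $G$ is a minimum of two exponentials,
$$G(s(M)-\theta+\tau)\le\mu[M]\,e^{-\beta_M\tau}\qquad\text{for every real }\tau.\tag{1}$$

Finally, define
$$f[M]=\mu[M]\,e^{\nu\beta_M}\bigl(1-e^{-\beta_M}\bigr),$$
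with head total $P$, tail total $U$ and $W=P+U$. We have $P\le2\eta$ and $\eta/2\le W\le2$. Every tail matching has $f[M]\le2e^{-\eta z_0}\le e^{-An}W$, as Lemma 2 requires.

The algorithm is shown in Figure 1.

```
while at least two matchings have c(M) ≤ E do
    if some matching has debt at least 1 then Challenge it
    else if some matching has f[M] > P/3 + U/2 then Challenge it
    else perform the test given by Lemma 2 and update c
output the matching with c(M) ≤ E

Challenge(M*):
    choose the transversal of M* for which the outcome
        "no reaction" would leave the highest level
    test it and update c
    if no reaction is reported then d(M*) := d(M*) + 1/2
    else if d(M*) ≥ 1 then d(M*) := d(M*) − 1
```
*Figure 1: Algorithm RobustSerial*

**Lemma 3 (Progress).** *Every test increases $\theta-\nu\sum_M d(M)$ by at least $\nu-4\eta$.*

**Proof:** Let $s'$ and $\theta'$ be the scores and the level after the test, and put
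$$\Sigma(\sigma)=\sum_M G(s'(M)-\theta-\sigma).$$
We have $G(z+4\eta)\le e^{-4\eta^2}G(z)$ for all $z$. Therefore
$$\Sigma(\sigma)\le1+4\eta^2\quad\Longrightarrow\quad\theta'\ge\theta+\sigma-4\eta.\tag{2}$$

*Case 1: No debt changes.* Either the test came from Lemma 2, or it contradicted a challenged matching of weight more than $P/3+U/2$. In both situations the contradicted matchings have $f$-weight at least $P/3+U/2-\eta^2W$. By (1),
$$\Sigma(\nu)\le1+\sum_M\mu[M]\bigl(e^{\nu\beta_M}-1\bigr)-\bigl(P/3+U/2-\eta^2W\bigr).$$
The summand equals $f[M]\,(1-e^{-\nu\beta_M})/(1-e^{-\beta_M})$. In the tail, the ratio multiplying $f[M]$ is exactly $1/2$, by the definition of $\nu$. In the head it is at most $\nu e^{\eta}\le1/3+\eta$. Thus
$$\Sigma(\nu)\le1+\eta P+\eta^2W\le1+4\eta^2,$$
and (2) applies.

*Case 2: A debt decreases by 1.* The challenged matching $M^*$ was contradicted, so its score is unchanged. No score decreases. Hence $\theta'\ge\theta$, and the quantity in the lemma increases by at least $\nu$.

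*Case 3: A debt increases by $1/2$.* It suffices to show that a random transversal of $M^*$, reported as nonreacting, gives $\mathbf E\,\Sigma(3\nu/2)\le1+4\eta^2$. Then (2) shows that the chosen transversal raises the level by at least $3\nu/2-4\eta$, while the new debt costs $\nu/2$.

For $M\ne M^*$, the symmetric difference of $M$ and $M^*$ is a union of alternating cycles. A cycle of length $2j$ produces no reaction with probability $2^{1-j}$, independently of the other cycles. So the test reacts under $M$ with probability at least $1/2$. The probability is at least $3/4$ unless the difference is a single 4-cycle, and there are fewer than $n^2$ such exceptional matchings.

We use (1) and $3\nu/2\le1/2$ to compare each term of $\mathbf E\,\Sigma(3\nu/2)$ with $\mu[M]$.

- The term of $M^*$ does not grow, since its score rises by $1/2$.
- Any other head term is multiplied by at most $e^{\eta/2}(1+e^{-\eta})/2\le1+\eta^2$.
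- A nonexceptional tail term is multiplied by at most $\bigl(\frac2{1+\alpha}\bigr)^{3/2}\cdot\frac{1+3\alpha}4$. This is at most 1, because $(1+3\alpha)/4$ is the tangent at $\alpha=1$ to the convex function $((1+\alpha)/2)^{3/2}$.
- The exceptional tail terms contribute at most $2^{3/2}n^2e^{-\eta z_0}\le3\eta^2$ in all.

The total is at most $1+4\eta^2$. ∎

**Proof of the upper bound in Theorem 1:** At any time, at most one matching has debt at least 1, since such a matching is always the one challenged. Every other matching has $c(M)>\theta-1$. So the algorithm has stopped by the time $\theta\ge E+1$. The hidden matching always has $c(M)\le E$, so the output is correct.

By Lemma 3, the number of tests is at most
$$\frac{E+1+z_0+(\ln N)/\lambda}{\nu-4\eta}+1
=\frac{\nu}{\nu-4\eta}\cdot\frac{L+E\log(1/\alpha)}{\log(2/(1+\alpha))}+\frac{O_\eta(n)}{\nu-4\eta}.$$

Fix a small $\xi>0$. Restricting the infimum in $B(L,E)$ to $\alpha\ge\xi$ increases it by a factor of at most $1/\log(2/(1+\xi))=1+O(\xi)$. On this range $\nu$ is bounded away from zero. We may therefore choose $\eta$, depending only on $\xi$, so that $\nu/(\nu-4\eta)\le1+\xi$. This gives
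$$T(n,E)\le(1+O(\xi))\,B(L,E)+O_\xi(n).$$
Since $B(L,E)\ge L$ and $n=o(L)$, the bound follows uniformly in $E$. ∎

## 4. Parallel Matching-Finding Algorithm

We now prove parts (b) and (c) of Theorem 3. Define $\operatorname{dist}(M,M')=|M\setminus M'|$. This is a metric, and distinct matchings are at distance at least 2. The algorithm keeps a guess $M^*$ and an estimate of its distance from the hidden matching $M$.

### 4.1. Improving a Guess in One Round

We decode by a threshold rule of the kind used in noisy group testing [8].

**Lemma 4 (Refine).** *There is a constant $C_0\ge10^4$ with the following property. Let a guess $M^*$, a radius $R\ge1$, a ratio $Q\ge2$ and an integer $t\ge C_0QR\log n$ be given. There are a random family of $t$ tests and a polynomial-time decoder that either rejects or returns a matching $M'$ with $\operatorname{dist}(M',M^*)\le26R$.*

*With probability at least $1-n^{-3}$, the family has the following guarantees for every $M$ and every pattern of fewer than $t/(10^4Q)$ errors:*

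- *the decoder rejects only if $\operatorname{dist}(M,M^*)>R$;*
- *if it returns $M'$, then $\operatorname{dist}(M,M')\le R/Q$.*

**Proof:** Let $\pi=1/(20\sqrt R)$ and $j=\lfloor R/(5Q)\rfloor+1$, so that $j\le R$. In each test, independently for each pair of $M^*$, include its first vertex with probability $\pi$, its second with probability $\pi$, and otherwise neither.

Call a pair *new* if it is not in $M^*$. A new pair lies in a given test with probability $\pi^2$. We claim that the following hold with probability at least $1-n^{-3}$.

1. Every new pair lies in at most $1.1\pi^2t$ tests.
2. For every set of at most $R$ new pairs, at most $1.5t/400$ tests contain one of them.
3. For every set of $\lceil4R\rceil$ new pairs, no two of which meet the same pair of $M^*$, at least $3t/400$ tests contain one of them.
4. Let $F$ consist of $j$ disjoint new pairs, and let $F'$ consist of at most $12R$ disjoint new pairs, with $F\cap F'=\emptyset$. Then at least $0.8j\pi^2t$ tests contain a member of $F$ and no member of $F'$.

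For a single test, the probability of the event in item 2 is at most $1/400$. In item 3 it is at least $1-e^{-1/100}>3.9/400$. For item 4, a given $e\in F$ meets at most two members of $F'$. So $e$ is the only member of $F\cup F'$ in the test with probability at least
$$\pi^2(1-2\pi-13R\pi^2)\ge0.86\pi^2.$$
By Chernoff bounds, each of the at most $n^2$ conditions in item 1 fails with probability $e^{-\Omega(t/R)}$. Each of the $n^{O(R)}$ other conditions fails with probability $e^{-\Omega(t/Q)}$. The claim follows for large $C_0$.

The decoder rejects if more than $t/200$ reactions are reported. Otherwise it calls a new pair a *candidate* if at least $0.5\pi^2t$ tests containing it are reported to react. It chooses a maximal set $D$ of disjoint candidates, and rejects if $|D|>13R$. If it has not rejected, it deletes the pairs of $M^*$ that meet $D$, inserts $D$, and pairs the leftover vertices arbitrarily. The result $M'$ is within distance $26R$ of $M^*$.

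Assume items 1–4 and the bound on errors. If $\operatorname{dist}(M,M^*)\le R$, then item 2 shows that the first check passes.

Suppose that $\operatorname{dist}(M,M^*)\ge12R$. Each pair of $M\setminus M^*$ meets a common pair of $M^*$ with at most two others. So $M\setminus M^*$ contains a set as in item 3, and the first check fails.

It remains to treat the case in which the first check passes and $|M\setminus M^*|<12R$. Note that $0.2j\pi^2t\ge t/(10^4Q)$.

If $j$ pairs of $M\setminus M^*$ were not candidates, then item 4 with $F'=\emptyset$ would imply at least $0.3j\pi^2t$ errors.

If $j$ disjoint candidates lay outside $M$, then item 4 with $F'=M\setminus M^*$ would give at least $0.8j\pi^2t$ nonreacting tests containing one of them. By item 1, at most $0.6j\pi^2t$ of these are reported as nonreacting. This would imply at least $0.2j\pi^2t$ errors.

Both situations are impossible. So $D$ has at most $j-1$ pairs outside $M$, and the second check passes. A pair of $M$ is absent from $M'$ only if it is a new pair that is not a candidate, or it meets a pair of $D\setminus M$. Hence
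$$\operatorname{dist}(M,M')\le3(j-1)\le R/Q.\qquad∎$$

### 4.2. Recovering from Bad Rounds

The adversary can ruin a round by concentrating errors in it. We recover by backtracking, in the spirit of [10]. The algorithm in Figure 2 has a ratio $Q\ge2$, an integer $b\ge0$, and a number of rounds $r\ge\log_Qn+14b$.

```
M* := any matching;  d := n
repeat r times
    R := max(2d, 1)
    t := ⌈2 C₀ Q (R log n + (E+1)/(b+1))⌉
    run Lemma 4 with guess M*, radius R, ratio 2Q and t tests
    if 2d < 1 and it returns M' ≠ M*, treat this as a rejection
    if it rejects then d := min(Qd, n)
    else M* := M';  d := d/Q
output M*
```
*Figure 2: Algorithm RobustParallel*

We assume that every family used has the guarantees of Lemma 4. Fixing such families in advance gives a deterministic algorithm. Drawing them at random gives a polynomial-time algorithm with failure probability at most $rn^{-3}$. This is at most $1/n$ for the parameters chosen below.

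Call a round *bad* if it has at least $t/(2\cdot10^4Q)$ errors, and *good* otherwise. A bad round uses at least $d\log n+(E+1)/(b+1)$ errors. So there are at most $b$ bad rounds, and their values of $d$ sum to at most $E/\log n$.

Write $\Delta=\operatorname{dist}(M,M^*)$. A good round rejects only if $\Delta>2d$. If it accepts, the new distance is at most $d/Q$. No round moves the guess by more than $52d$.

**Correctness.** Write $d=nQ^{-j}$. Let $i$ be the largest integer with $\Delta\le nQ^{-i}$, with $i=\infty$ if $\Delta=0$. Put $\Phi=\min\{j,2i-j\}$, which is initially 0.

- A good acceptance makes $\Phi$ equal to $j+1$.
- A good rejection has $i\le j-1$, and raises $\Phi$ by 1.
- A bad rejection lowers $\Phi$ by at most 1.
- After a bad acceptance, the new $i$ is at least $\min\{i,j\}-6$, because $53\le Q^6$. So $\Phi$ falls by at most 13.

At the end, $\Phi\ge r-14b\ge\log_Qn$. If $M^*\ne M$, however, then $\Delta\ge2$ and $\Phi\le i<\log_Qn$. So the output is correct.

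**Work for part (b).** Take $b=0$ and $Q=n^{1/r}$. Every round is good and accepts, so $d$ decreases geometrically. The number of tests is $O\bigl(Q(n\log n+rE)\bigr)$.

**Work for part (c).** Take $Q=2$, $b=\lceil\log n\rceil$ and $r=14b$. Consider the nonnegative quantity
$$\Psi=d+3\max\{\Delta-d,0\},$$
which is initially $n$. A good round lowers $\Psi$ by at least $d/2$, and a bad round raises it by $O(d)$. So the sum of $d$ over all rounds is $O(n+E/\log n)$. The number of tests is therefore $O(n\log n+E)$. ∎

## 5. Lower Bounds

### 5.1. Number of Tests

We use two theorems of Berlekamp [7]. Suppose that $T$ arbitrary yes/no questions identify one of $N\ge3$ objects despite $E$ lies.

- *Volume bound:* $N\sum_{i\le E}\binom Ti\le2^T$.
- *Translation bound:* if $E\ge1$, then $T-3$ questions suffice against $E-1$ lies.

For $0\le j\le E$, put $T'=T-3j$ and $E'=E-j$. The two bounds give
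$$N\binom{T'}{E'}\le2^{T'}.\tag{3}$$
Taking $j=E$ gives $T\ge3E+L$. This settles the case $E=0$, and it rules out error fractions of $1/3$ or more. Assume now that $E\ge1$.

If $E\le\rho_0T$, take $j=0$ and $\alpha=E/(T-E)\le\alpha_0$. Otherwise take $\alpha=\alpha_0$ and the least $j$ with $E'\le\rho_0T'$; then $E'=\lfloor\rho_0T'\rfloor$.

In both cases, $\binom{T'}{E'}\alpha^{E'}$ is a largest term in the expansion of $(1+\alpha)^{T'}$, or it immediately precedes one. It is therefore at least $(1+\alpha)^{T'}/(T+1)^2$. By (3),
$$L+E'\log(1/\alpha)\le T'\log\frac2{1+\alpha}+2\log(T+1).$$
We may replace $E',T'$ by $E,T$ here. Either $j=0$, or $\alpha=\alpha_0$ and $\log(1/\alpha)=3\log(2/(1+\alpha))$.

Hence $B(L,E)\le T+O(\log T)$. Since $T\ge L\to\infty$, this completes the proof of Theorem 1. ∎

### 5.2. Number of Rounds

We prove Theorem 3(a). Let the algorithm use $r$ rounds and at most $T$ tests.

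Form $m=\lfloor n/4\rfloor$ blocks of four vertices, and match any two leftover vertices to each other. Allow two of the three matchings in each block. A vector $y\in\{0,1\}^m$ then describes a matching. The outcome of a test is either constant or an OR of literals in distinct coordinates of $y$.

Put $q=m^{-1/r}$ and $I_0=\{1,\dots,m\}$, and choose $y^0$ uniformly at random. For $j=1,\dots,r$, form $I_j$ by keeping each element of $I_{j-1}$ independently with probability $q$. Form $y^j$ from $y^{j-1}$ by resampling the coordinates in $I_j$. The hidden matching is $y^r$, but the adversary answers round $j$ according to $y^{j-1}$.

Condition on the algorithm's coins, on $y^0,\dots,y^{j-2}$, and on $I_0,\dots,I_{j-1}$. This fixes the tests of round $j$. The vector $y^{j-1}$ is uniform on $I_{j-1}$ and fixed elsewhere. The vector $y^r$ is obtained from it by flipping each coordinate of $I_{j-1}$ independently with probability $q/2$.

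Consider a test that is nonconstant under this conditioning and has $k$ literals in $I_{j-1}$. Its reported outcome is wrong only if one of these $k$ coordinates is flipped and one of the two vectors falsifies all $k$ literals. This has probability at most
$$(kq/2)\cdot2\cdot2^{-k}\le q/2.$$
So the expected number of errors is at most $qT/2$. The budget $E$ is exceeded with probability at most $qT/(2(E+1))$.

The answers do not depend on the last resampling. Hence the output equals $y^r$ with probability at most
$$\mathbf E\,2^{-|I_r|}=(1-q^r/2)^m\le e^{-1/2}.$$
A legal adversary follows this strategy until it would exceed its budget, and answers truthfully from then on. Against this adversary,
$$\frac23\le e^{-1/2}+\frac{qT}{2(E+1)}.$$
Therefore $T\ge(E+1)m^{1/r}/10$. ∎

## 6. Discussion

For perfect matchings, restricting the questions to PCR tests has no first-order effect on the work needed to overcome errors. It does affect the time: a constant fraction of errors requires a logarithmic number of rounds. Several questions remain.

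- Can the bound of Theorem 1 be attained with polynomial computation? Algorithm RobustSerial keeps a score for every matching. Algorithm RobustParallel is efficient, but it tolerates only a small constant fraction of errors.
- Do $O(\log n)$ rounds suffice for every fixed error fraction below $1/3$?
- What is the optimal number of tests when missed reactions and spurious reactions have separate budgets?
- Our tests hold up to half of the primers, and the results are asymptotic. What is the exact trade-off when the capacity of a tube is limited, as it is in the laboratory?
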